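# The Most Informative Itemsets Are $\Sigma_2^p$-Hard to Approximate under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

A collection of itemsets summarizes a binary dataset well if it is small and its maximum entropy model gives the data a high likelihood. Mampaey, Vreeken and Tatti formalized this trade-off, gave a greedy heuristic, and left open whether the optimal score can be bounded.

We show that the problem belongs to the second level of the polynomial hierarchy. Let $N$ be the number of items and fix $\varepsilon>0$. Under randomized reductions, it is $\Sigma_2^p$-hard to approximate the best MDL or BIC score of $k$ itemsets within a factor $N^{1-\varepsilon}$, even when $kN^{1-\varepsilon}$ itemsets may be used. The exponent in the score ratio is optimal when the column margins are known. With no limit on $k$, it is $\Sigma_2^p$-hard to approximate the best MDL score within $N^{1/2-\varepsilon}$. Conversely, deciding the optimal score to within one bit is in $\Sigma_2^p$.

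Unless the hierarchy collapses, no polynomial-time algorithm finds such approximate summaries, even with a SAT oracle, and even if the data is sampled exactly from a maximum entropy model of bounded-size itemsets. The $N^{1/2-\varepsilon}$ bound also holds for selecting a hierarchical log-linear model by BIC.

## 1. Introduction

A good summary is short and leaves little to be guessed. Mampaey, Vreeken and Tatti [2012] turned this idea into an optimization problem. The reader is given the frequencies of some itemsets and fills in the rest by maximum entropy. The summary is charged for its own length and for the uncertainty that remains. Their algorithm, MTV, reduces this charge greedily. They remark that Kolmogorov complexity, which their score imitates, is incomputable, and they leave open whether their own score can be bounded.

To see what is at stake, consider a hardware store. Suppose we are told that everyone who buys paint buys a brush, and that nobody buys both a brush and a roller. We need not be told that paint and rollers never sell together. A few facts can imply many others, and a succinct summary exploits this. Finding one involves two quantifiers: there should *exist* a few facts such that *all* transactions consistent with them resemble the data.

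This suggests that summarization is harder than NP, but there is an obstacle to proving it. The data is an explicit table, and the summary may use any itemset. If a reduction hides some fact behind a difficult deduction, the summary can simply report that fact. We must therefore build a table whose regularities are cheap to imply but expensive to state, whatever itemsets and weights are tried.

We construct such tables. For $N$ items and any fixed $\varepsilon>0$, we obtain the following results. All hardness statements are under randomized polynomial-time reductions, and hold with or without row and column margins as background knowledge.

- **A budget of $k$ itemsets.** Approximating the optimal MDL or BIC score within $N^{1-\varepsilon}$ is $\Sigma_2^p$-hard, even if the budget may be exceeded by a factor $N^{1-\varepsilon}$. With column margins known, the empty summary already achieves the factor $N$.
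- **No budget.** Approximating the optimal MDL score within $N^{1/2-\varepsilon}$ is $\Sigma_2^p$-hard. The same holds for BIC selection of hierarchical log-linear models, where $N$ counts attribute values.
- **An upper bound.** For itemset summaries, deciding the optimal score to within one bit is in $\Sigma_2^p$.

The lower bounds apply to finding a summary as well as to estimating its score. Unless the polynomial hierarchy collapses, they exclude polynomial-time algorithms with free access to a SAT or integer programming solver. They hold even when the data is an i.i.d. sample from a maximum entropy model of bounded-size itemsets.

Section 2 reviews related work and Section 3 fixes notation. Section 4 constructs and analyzes the datasets. We state the optimization problems in Section 5 and derive the main theorems in Section 6. Sections 7 and 8 discuss the results and conclude. Three proofs are deferred to the Appendix.

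## 2. Related Work

### 2.1 Summarizing with Itemsets

We use the scores and problems of Mampaey et al. [2012]. Galbrun [2022] surveys the wider literature on selecting patterns by description length.

The closest complexity result is by Tatti [2006], who showed that querying a *given* itemset maximum entropy model is PP-hard. This does not settle the complexity of selection. A mining algorithm need not evaluate its output, and it is free to avoid any particular difficult collection. We are not aware of an earlier inapproximability result for the selection problem.

### 2.2 Learning Probabilistic Models

Structure selection is NP-hard for Bayesian networks [Chickering 1996] and for Markov networks of bounded treewidth [Srebro 2003]. In both cases a proposed structure can be scored efficiently, so an NP oracle suffices to optimize. Our results indicate that this fails for general log-linear models.

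Kearns et al. [1994] showed that some distributions cannot be learned with an efficient probability evaluator unless #P has polynomial-size circuits. De et al. [2015] and Risteski and Vuong [2026] study the hardness of learning to sample. Our learner has to supply neither an evaluator nor a sampler, only a list of itemsets.

On the positive side, Markov random fields of bounded order are learnable when the total interaction strength at each variable is bounded [Klivans and Meka 2017]. Our instances violate this condition.

### 2.3 Origins of the Techniques

Umans [1999] used dispersers to prove that problems such as succinct set cover are $\Sigma_2^p$-hard to approximate, and Ta-Shma et al. [2007] obtained nearly linear factors. Lemma 4.2 is a version of their argument. In succinct set cover the reduction dictates which sets may be chosen. Our main work is to remove that restriction.

To do so we use circuits that resist probing [Ishai et al. 2003], driven by pseudorandom bits [Ishai et al. 2013]. Hirahara [2022] previously used secret sharing to prove NP-hardness of learning. Our restriction to one lightly used block of variables follows Nechiporuk [1966].

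## 3. Preliminaries and Notation

A *transaction* is a vector $t\in\{0,1\}^N$, and a dataset $D$ is a bag of at least two transactions. For an itemset $X$, let $S_X(t)$ be 1 if $t$ contains $X$ and 0 otherwise. The *frequency* of $X$ is the mean of $S_X$. Logarithms have base 2.

The background knowledge may consist of the column margins, the row margins, both, or neither. Column margins are the item frequencies, and row margins are the frequencies of the transaction lengths.

For a collection $\mathcal C$ of itemsets, $p^*_{\mathcal C}$ is the distribution of largest entropy that agrees with $D$ on $\mathcal C$ and on the background. We write $H(\mathcal C)$ for its entropy. Let $\operatorname{span}(\mathcal C)$ be the real linear span of the constant function, the $S_X$ with $X\in\mathcal C$, and the indicator functions of the background. Call $f$ *admissible* if $\sum_t2^{-f(t)}\le1$.

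**Theorem 3.1** (maximum entropy duality; see Della Pietra et al. [1997]). *For any consistent frequencies, the maximum entropy model is a limit of distributions $2^{-f}$ with $f\in\operatorname{span}(\mathcal C)$. For the frequencies of $D$,*
$$-\log p^*_{\mathcal C}(D)=|D|\,H(\mathcal C)=\inf\Big\{\sum_{t\in D}f(t)\ :\ f\in\operatorname{span}(\mathcal C)\text{ admissible}\Big\}.$$

The two scores, both to be minimized, are
$$\mathrm{BIC}(\mathcal C)=|D|\,H(\mathcal C)+\tfrac12|\mathcal C|\log|D|,$$
$$\mathrm{MDL}(\mathcal C)=|D|\,H(\mathcal C)+l_1|\mathcal C|+\log N\sum_{X\in\mathcal C}|X|+1,$$
where $l_1=\log|D|+N\log(1+1/N)+1$.

We reduce from the standard $\Sigma_2^p$-complete problem. Its input is a circuit $\varphi(a,b)$ with $a,b\in\{0,1\}^n$ and, after padding, at most $n$ gates. The question is whether there is a *witness*, that is, an $a$ with $\varphi(a,b)=1$ for all $b$.

We use three published results.

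**Expanders** [Guruswami et al. 2009]. Fix $\delta\in(0,1]$. For $2\le K_0\le2^n$ there is a bipartite graph with left side $\{0,1\}^n$, left degree $\Delta=O(n^{2+2/\delta})$, and at most $\Delta^2K_0^{1+\delta}$ right vertices, in which every left set $S$ with $|S|\le K_0$ has at least $\Delta|S|/2$ neighbors. Neighbors are computable in time polynomial in $n$.

**Fourth moments** [Bonami 1970]. A real polynomial $g$ of degree $r$ in independent uniform bits satisfies $\mathbb Eg^4\le9^r(\mathbb Eg^2)^2$. Consequently,
$$\mathbb Eg=0\quad\Longrightarrow\quad\Pr[g\le0]\ge9^{-r}/4.\tag{1}$$
Indeed, for $g\neq 0$, Hölder's inequality gives $\mathbb E|g|\ge3^{-r}\|g\|_2$, while $\tfrac12\mathbb E|g|=\mathbb E\max(-g,0)\le\|g\|_2\Pr[g<0]^{1/2}$.

**Uniform convergence** [Vapnik and Chervonenkis 1971]. Suppose a family of events cuts out at most $\Pi$ subsets of any $2m$ points, and $m\ge2/\xi^2$. In $m$ independent samples, the frequencies of all these events are within $\xi$ of their probabilities, except with probability $4\Pi e^{-m\xi^2/8}$. For homogeneous halfspaces in $\mathbb R^K$ one can take $\Pi=(2m+1)^K$.

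## 4. Hiding a Computation in a Dataset

Each transaction will record a computation. In the data, the computation is always idle. A summary has low entropy if it forces the computation to be idle, and we arrange that every affordable way of doing so reveals a witness.

*Example 4.1.* If one item indicates whether the computation is idle, a single frequency settles the matter. We could instead store this bit as the parity of several otherwise random bits, so that small itemsets learn nothing. However, these random bits add entropy to the data, and larger itemsets can still read the parity. We solve the first problem with pseudorandom bits. We solve the second by attaching a random tag to each bit, which makes every large itemset rare.

### 4.1 A Verifier

**Lemma 4.2.** *For every $\delta\in(0,1]$ there is a constant $\beta$ with the following property. Given $\varphi$ and an integer $L$ with $2\le n\le L<2^{n-1}$, one can construct in time polynomial in $L$ a circuit $V(u,\pi)$, where $u\in\{0,1\}^M$, with at most $L^{1+\delta}n^\beta$ inputs and gates. For each $J\subseteq[M]$ with $|J|\le L$, one can also compute a set $\operatorname{List}(J)\subseteq\{0,1\}^n$ in time polynomial in $L$. Moreover:*

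*(a) If $\varphi$ has a witness, there is a set $J^*$ of size at most $n^\beta$ such that $V$ rejects whenever $u$ vanishes on $J^*$.*

*(b) If $|J|\le L$ and $\operatorname{List}(J)$ contains no witness, then $V$ accepts some $(u,\pi)$ with $u$ vanishing on $J$.*

*Proof.* See Appendix A. ∎

We now fix the parameters. Given $\varepsilon\in(0,1/4)$, let $\delta=\varepsilon/20$, take $\beta$ from the lemma, and define the constants
$$d=\lceil12/\delta\rceil,\quad c=\lceil(\beta+2d+2)/\delta\rceil,\quad \ell=6c,\quad P=2\ell+1,\quad\tau=\ell(P+2)^3.$$
Let $q$ be the power of two in $[n,2n)$, and put
$$L=q^c,\qquad s=\lceil L^\delta\rceil,\qquad m=\lceil L^{2+\delta}\rceil,\qquad K=\lfloor L^2/(16\ell)\rfloor.$$
Throughout, $n$ is sufficiently large, and asymptotic notation hides dependence on $\varepsilon$. Our choice of $c$ gives
$$n^\beta\le L^\delta\qquad\text{and}\qquad(2q)^{d+1}\le L^\delta.\tag{2}$$

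Give $V$ an additional input $y\in\{0,1\}^L$. Let $V'(u,\pi,y)$ accept if $V(u,\pi)$ accepts or if all its inputs are zero. Build $V'$ from NAND gates.

A *state* $w$ lists the inputs and gate values of an accepting computation of $V'$, indexed so that $w_j=u_j$ for $j\in[M]$. Equivalently, it solves $O(L^{1+2\delta})$ equations over $\mathbb F_2$: one equation $w_{g_1}w_{g_2}+w_{g_3}+1=0$ per gate, and $w_{\rm out}+1=0$. The *idle state* $w^0$ is the state whose inputs are all zero.

Thus forcing $w_j=0$ on $J^*$ leaves only the idle state. In contrast, any accepted pair $(u,\pi)$ gives $2^L$ states, one for each $y$.

### 4.2 Pseudorandom Bits

Draw $L^3$ tuples independently and uniformly from $[s]^d$. Given a $d\times s$ array of *seeds*, a tuple names one seed in each row. Its *output* is the sum of these $d$ seeds.

**Lemma 4.3.** *With probability $1-o(1)$ over the tuples, the following holds for every $r\ge1$. If the seeds are independent and uniform in $\mathbb F_2^r$, then any $\tau$ outputs are independent and uniform.*

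*Proof.* See Appendix B. ∎

We assume this event wherever independence is needed.

### 4.3 Masking the State

We encode $Q$ copies of the computation, where $Q$ is either $1$ or $L$. The encoding consists of named bits, called *wires*. For the analysis, some wires are assigned *owners*. Sums of wires are over $\mathbb F_2$.

There are $P$ *parties*, common to all copies. Each has its own array of $ds$ seed bits, whose outputs are its *masks*. Write $\rho$ for the seed bits of all parties. The seeds of a party, and those of its masks that we use, are wires owned by that party. A *fresh* mask is one not used elsewhere in any copy.

Each copy consists of its masks and the following wires.

1. **Shares.** For each coordinate $g$ of the state and each party $p$, let $x_{g,p}$ be a fresh mask of $p$. Add a free wire $x_{g,0}$ with no owner. These wires represent $w_g=\sum_{p=0}^Px_{g,p}$, which is not itself a wire.

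2. **Slots.** For $j\in[M]$ and $1\le i<c$, let $e_{j,i}=\sum_{p=1}^P\nu_{j,i,p}$, where $\nu_{j,i,p}$ is a fresh mask of $p$. The partial sums are also wires. Add a free wire $e_{j,c}$. The wire $e_{j,i}$ and its partial sums have a new owner, the *slot* $(j,i)$. For each $j$, add the equation
$$w_j+e_{j,1}+\dots+e_{j,c}=0.\tag{3}$$

3. **Sums.** Take each equation, including (3), substitute the shares, and expand it as $T_1+\dots+T_h=0$. Here $h\le(P+2)^2$, and each $T_i$ is a monomial of degree at most two. Its owners are those of its factors.

   For each party $p$, take fresh masks $r_{1,p},\dots,r_{h-1,p}$, and let $r_{h,p}$ be their sum. This sum and its partial sums are wires owned by $p$. Add the wires
$$z_{i,0}=T_i,\qquad z_{i,p}=z_{i,p-1}+r_{i,p}\quad(1\le p\le P),$$
   with the same owners as $T_i$. Finally, add the partial sums of $z_{1,P}+\dots+z_{h,P}$ as wires with no owner, and require the total to be zero.

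Apart from seeds and free wires, every wire is defined from at most $d$ others. We call each such definition a *check*. Each requirement that a total be zero is also a check.

The masks $r_{i,p}$ cancel in a total, so the checks enforce exactly the equations. Hence the assignments that pass all checks correspond bijectively to a choice of $\rho$ and one state per copy.

Each wire is owned by at most two parties or by one slot. For fixed states, each wire other than a seed is a function of at most $(P+2)^3$ masks.

A set of wires *opens* $j$ in a copy if it contains a wire owned by each of the slots $(j,1),\dots,(j,c)$ of that copy. The next lemma says that a small set of wires reveals only what it opens.

**Lemma 4.4.** *Fix a copy $\kappa$ and keep all other copies idle. Let $S$ be a set of at most $\ell$ wires. Let $w$ be a state with $w_j=0$ for every $j$ that $S$ opens in $\kappa$. For uniform $\rho$, the values on $S$ have the same distribution whether $\kappa$ is in state $w$ or idle.*

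*Proof.* Since $P>2\ell$, some party $p^*$ owns no wire of $S$. Fix the seeds of the other parties. In either state, the values on $S$ depend on the seeds of $p^*$ only through at most $\tau$ masks. By Lemma 4.3, we may therefore treat all masks of $p^*$ as independent uniform bits.

For each $j\in[M]$ with $w_j=1$, choose a slot $(j,i(j))$ of $\kappa$ that owns no wire of $S$. Call these slots and $p^*$ *unseen*. We give a bijection on the masks of $p^*$ that turns an idle assignment into an assignment with state $w$, and changes only wires with an unseen owner.

First, add $w_g+w_g^0$ to each $x_{g,p^*}$. This leaves all other shares unchanged. If $w_j=1$ and $i(j)<c$, also flip $\nu_{j,i(j),p^*}$. By (3), the only wires $e_{j,i}$ that change are those of the chosen slots.

Next consider an equation, and let $\theta_i$ be the resulting change in $T_i$. The equation holds before and after the change, so $\sum_i\theta_i=0$. Add $\theta_i$ to $r_{i,p^*}$ for $i<h$. Then $r_{h,p^*}$ changes by $\theta_h$.

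Every $z_{i,P}$ is now unchanged, and hence so are the final partial sums. If $T_i$ has no unseen owner, then $\theta_i=0$, so every $z_{i,p}$ is unchanged. Thus no wire of $S$ changes.

The first step translates the masks $x$ and $\nu$. The second translates the masks $r$ by amounts that do not depend on $r$. The map is therefore a bijection. ∎

### 4.4 From Wires to Items

Take one more $d\times s$ array $\sigma$ of *tag seeds*, with entries in $\mathbb F_2^{\log q}$. There are $O(QL^{1+2\delta})\le L^3$ wires, so we can assign a different tuple to each. The output of this tuple on $\sigma$ is the wire's *tag*. These definitions are further checks.

Each wire now becomes a categorical attribute with $2q$ values, recording its tag and its bit. Each tag seed becomes an attribute with $q$ values. We create one item per attribute–value pair, so that
$$QL\le N\le QL^{1+4\delta}.\tag{4}$$
A transaction is *well-formed* if it has exactly one item from each attribute. All well-formed transactions have the same length.

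Let $\mu$ be the distribution of the transaction obtained from uniform $\sigma$ and $\rho$, with every copy idle. It is uniform on $2^R$ transactions, where
$$R=ds(P+\log q)=O(L^{2\delta}).$$
**The dataset $D$ consists of $m$ independent samples from $\mu$.** It can be generated in time polynomial in $n$, without knowing whether a witness exists.

### 4.5 A Witness Gives a Good Summary

**Lemma 4.5.** *If $\varphi$ has a witness, there is a collection $\mathcal C^*$ of $O(QL^{1+3\delta})$ itemsets, each of size at most $c$, with $H(\mathcal C^*)\le R$. With frequencies taken from $\mu$, its maximum entropy model is $\mu$.*

*Proof.* Include the following itemsets:

- for each attribute, all sets of one or two of its items;
- for each check, all combinations of values of its attributes;
- for each copy and each $j\in J^*$, all combinations of values of the attributes $e_{j,1},\dots,e_{j,c}$.

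By (2), each attribute and each check contributes at most $L^\delta$ itemsets. The third group has size at most $Qn^\beta(2q)^c=O(QL^{1+\delta})$. This gives the size bound.

Consider any distribution that agrees with $D$, or with $\mu$, on these itemsets. Within an attribute, pairs have frequency zero and the singleton frequencies sum to one. So its transactions are well-formed. Combinations that violate a check have frequency zero, so its transactions pass every check.

The third group and (3) force $w_j=0$ for $j\in J^*$ in every copy. By Lemma 4.2(a), every copy is idle. The distribution is thus supported on the $2^R$ transactions on which $\mu$ is uniform, and both claims follow. ∎

### 4.6 A Good Summary Gives a Witness

We now allow arbitrary itemsets and weights, and examine what they say about a single copy.

**Definition 4.6.** A *view* is a pair $(\kappa,\mathcal G)$, where $\kappa$ is a copy and $\mathcal G$ consists of at most $K$ itemsets. Each of them has at most $\ell+1$ items, all from different attributes.

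Given $\sigma$, an itemset is *live* if all its items carry the tags or tag seed values that $\sigma$ prescribes. Let $J(\sigma)$ be the set of indices opened in $\kappa$ by live members of $\mathcal G$ of size at most $\ell$.

Call $\sigma$ *regular* if $|J(\sigma)|\le L$ and no member of size $\ell+1$ is live. The view *exposes a witness* if, with probability at least $1/4$, $\sigma$ is regular and $\operatorname{List}(J(\sigma))$ contains a witness.

**Lemma 4.7.** *In every view, $\sigma$ is regular with probability at least $3/4$.*

*Proof.* A member of size $\ell+1$ involves at least $3c$ wires or at least $3c$ tag seeds. In either case it is live with probability at most $q^{-3c}=L^{-3}$. The probability that any such member is live is at most $K/L^3=o(1)$.

A member that opens an index involves at least $c$ wires, so it is live with probability at most $q^{-c}=1/L$. It opens at most $\ell$ indices. Hence $\mathbb E|J(\sigma)|\le K\ell/L\le L/16$, and Markov's inequality finishes the proof. ∎

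A copy $\kappa$ is *quiet* for a collection $\mathcal C$ if at most $K/2$ members of $\mathcal C$ contain an item of $\kappa$. In that case we form a view as follows:

1. Take those members, together with all singletons of $\kappa$. There are $O(L^{1+3\delta})\le K/2$ such singletons.
2. Discard itemsets that have two items from one attribute.
3. Shorten each itemset with more than $\ell+1$ items to its first $\ell+1$ items.

We say that $\mathcal C$ *exposes a witness* if the view of one of its quiet copies does. Given such a $\mathcal C$, we can sample $\sigma$ repeatedly for each quiet copy and collect the lists. This takes polynomial time and, with high probability, produces a list containing a witness.

**Lemma 4.8.** *There is a constant $\eta>0$ such that the following holds with probability $1-o(1)$ over the construction. Let $\mathcal C$ be any collection that has a quiet copy and exposes no witness. Let $f\in\operatorname{span}(\mathcal C)$ satisfy*
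$$\sum_{t\text{ well-formed}}2^{-f(t)}\le1.\tag{5}$$
*Then the mean of $f$ is at least $\eta L$, both on $D$ and under $\mu$. In particular, $H(\mathcal C)\ge\eta L$.*

*Proof.* We show that a constant fraction of the transactions have exponentially many alternatives on which $f$ is no larger.

*Step 1: one alternative.* Fix a view $(\kappa,\mathcal G)$ that exposes no witness. Call $\sigma$ *good* if it is regular and its list contains no witness. By Lemma 4.7, this has probability at least $1/2$.

For each good $\sigma$, use Lemma 4.2(b) to fix an accepted pair $(u,\pi)$ with $u$ vanishing on $J(\sigma)$. This choice depends only on the view and on $\sigma$.

Let $t$ be the idle transaction determined by $(\sigma,\rho)$. For $y\in\{0,1\}^L$, let $t^y$ have the same seeds, but put copy $\kappa$ in the state with inputs $(u,\pi,y)$. The $t^y$ are distinct and well-formed, and they agree with $t$ outside $\kappa$.

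For real weights $\lambda$, define
$$g_\lambda(\sigma,\rho,y)=\sum_{X\in\mathcal G,\ |X|\le\ell}\lambda_X\big(S_X(t^y)-S_X(t)\big).$$
Fix a good $\sigma$ and any $y$. Terms whose itemsets are not live vanish. By Lemma 4.4, each remaining term has mean zero over $\rho$.

Each of $S_X(t)$ and $S_X(t^y)$ depends on at most $d\tau$ bits of $\rho$. So $g_\lambda$ is a polynomial of degree at most $d\tau$ in $\rho$, with mean zero. By (1), the event
$$E_{\kappa,\mathcal G,\lambda}=\{(\sigma,\rho,y):\sigma\text{ is good and }g_\lambda\le0\}$$
has probability at least $\gamma=9^{-d\tau}/8$. This constant does not depend on the weights.

*Step 2: passing to the sample.* There are at most $Q(N+1)^{(\ell+1)K}$ views. For a fixed view, the events are homogeneous halfspaces in at most $K$ fixed features, intersected with a fixed set. Together, all the events therefore cut out at most
$$\Pi=Q(N+1)^{(\ell+1)K}(2m+1)^K$$
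subsets of any $2m$ points. Note that $\log\Pi=O(L^2\log L)=o(m)$.

Let $(\sigma_i,\rho_i)$ be the seeds of the $i$th transaction of $D$. For the analysis, attach an independent uniform $y_i$ to each. By uniform convergence, with probability $1-o(1)$ every event contains at least a $\gamma/2$ fraction of the triples.

By Markov's inequality, for all but an $o(1)$ fraction of datasets, this happens with probability at least $1/2$ over the $y_i$. Fix such a dataset. Taking expectations over the $y_i$ gives, for all events $E$ simultaneously,
$$\frac1m\sum_{i=1}^m\Pr_y\big[(\sigma_i,\rho_i,y)\in E\big]\ge\gamma/4.$$
Hence, for each event, at least a $\gamma/8$ fraction of the transactions satisfy
$$\Pr_y[(\sigma,\rho,y)\in E]\ge\gamma/8.\tag{6}$$
Under $\mu$, the same conclusion follows directly from Step 1.

*Step 3: counting alternatives.* Take the view of a quiet copy of $\mathcal C$. Let $\lambda$ be the coefficients, in some representation of $f$, of the members of this view with at most $\ell$ items. We claim that $f(t^y)-f(t)=g_\lambda$ whenever $\sigma$ is good.

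Indeed, itemsets disjoint from the copy cancel, as do the constant and the length indicators. Itemsets with two items from one attribute vanish. The remaining itemsets with more than $\ell$ items vanish because their shortened versions are not live.

If $t$ satisfies (6), then $f(t^y)\le f(t)$ for at least $(\gamma/8)2^L$ values of $y$. By (5),
$$(\gamma/8)\,2^L\,2^{-f(t)}\le1,$$
so $f(t)\ge L/2$. By (5), $f$ is nonnegative on all other well-formed transactions. Its mean is therefore at least $\gamma L/16$, and we take $\eta=\gamma/16$. The bound on $H(\mathcal C)$ follows from Theorem 3.1. ∎

## 5. Problem Statements

We consider the following problems of Mampaey et al. [2012].

**Problem 1 ($k$ Most Informative Itemsets).** Given $D$, the background, and $k$, minimize the chosen score over collections of at most $k$ itemsets.

**Problem 2 (Most Informative Itemsets).** Given $D$ and the background, minimize the chosen score over all collections.

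They also define variants in which the itemsets must come from a supplied candidate family. Our lower bounds cover these as well: supply all itemsets of size at most $c$. This family has polynomial size and contains $\mathcal C^*$.

## 6. The Complexity of Mining Succinct Summaries

### 6.1 Lower Bounds

**Theorem 6.1.** *For every $\varepsilon\in(0,1/4)$ there is a randomized polynomial-time map from $\varphi$ to $(D,k)$ with the following properties.*

*(a) If $\varphi$ has a witness, then $D$ is sampled i.i.d. from a maximum entropy model of at most $k$ itemsets of size $O_\varepsilon(1)$. Both scores of this collection are at most $|D|N^\varepsilon$.*

*(b) With probability $1-o(1)$, every collection with $|\mathcal C|\le kN^{1-\varepsilon}$ and $H(\mathcal C)\le N^{1-\varepsilon}$ exposes a witness. In particular, no such collection exists if there is no witness.*

*Proof.* Take $Q=1$ and $k=\lceil L^{1+4\delta}\rceil$. By (4), $L\le N\le L^{1+4\delta}$.

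The collection of Lemma 4.5 has entropy $O(L^{2\delta})$ and penalty $O(k\log L)=o(m)$ under either score. This proves (a).

For (b), we have $kN^{1-\varepsilon}\le2L^{2+8\delta-\varepsilon}\le K/2$, so the only copy is quiet. Also $N^{1-\varepsilon}\le L^{1+4\delta-\varepsilon}<\eta L$. Now apply Lemma 4.8. ∎

Without a budget, the penalty itself must limit the summary. We use many copies for this purpose. They make the penalty comparable to the cost of the data, while any affordable summary must leave one copy quiet.

**Theorem 6.2.** *For every $\varepsilon\in(0,1/4)$ there is a randomized polynomial-time map from $\varphi$ to $D$ with the following properties.*

*(a) If $\varphi$ has a witness, then $D$ is sampled i.i.d. from a maximum entropy model of itemsets of size $O_\varepsilon(1)$. This collection has MDL score at most $|D|N^\varepsilon$.*

*(b) With probability $1-o(1)$, every collection with $\mathrm{MDL}(\mathcal C)\le|D|N^{1/2-\varepsilon}$ exposes a witness.*

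*Proof.* Take $Q=L$, so that $L^2\le N\le L^{2+4\delta}$. By Lemma 4.5,
$$\mathrm{MDL}(\mathcal C^*)\le mR+O(L^{2+3\delta}\log L)\le mL^{3\delta}\le|D|N^\varepsilon.$$

For (b), note that $N^{1/2-\varepsilon}\le L^{1+2\delta-2\varepsilon}$. Thus $H(\mathcal C)<\eta L$ and
$$\sum_{X\in\mathcal C}|X|\le\mathrm{MDL}(\mathcal C)\le2L^{3+3\delta-2\varepsilon}.$$
The $L$ copies have disjoint items, so one of them meets at most $2L^{2+3\delta-2\varepsilon}\le K/2$ members of $\mathcal C$. This copy is quiet, and Lemma 4.8 applies. ∎

**Corollary 6.3.** *Fix $\varepsilon>0$. Under randomized reductions, it is $\Sigma_2^p$-hard to approximate the optimal value of*

- *Problem 1 within $N^{1-\varepsilon}$, for either score, even allowing $kN^{1-\varepsilon}$ itemsets;*
- *Problem 2 within $N^{1/2-\varepsilon}$, for MDL.*

*A randomized polynomial-time algorithm that finds such approximate solutions implies $\mathrm{NP}=\mathrm{RP}$. One that does so with an NP oracle implies that the polynomial hierarchy collapses.*

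*Proof.* We may assume that $\varepsilon$ is small. The two theorems, applied with $\varepsilon/2$, give the gaps.

If a witness exists, an approximate solution exposes one. We can then compute a list that contains a witness and test its members with an NP oracle. Hence $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. This collapses the hierarchy, by the relativized form of the fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}=\mathrm{BPP}$.

If $\varphi$ ignores $b$, the test needs no oracle. An algorithm without an oracle therefore puts circuit satisfiability in RP. ∎

### 6.2 Consequences for Learning

More data does not remove the difficulty.

**Corollary 6.4.** *Fix $\varepsilon\in(0,1/4)$, and suppose the polynomial hierarchy does not collapse. There is a constant $c$ for which no randomized polynomial-time algorithm with an NP oracle solves the following task. The input is $k$ and sample access to a maximum entropy model $\mu$ of at most $k$ itemsets of size at most $c$. The output is at most $kN^{1-\varepsilon}$ itemsets with frequencies, whose model $p$ satisfies $\mathrm{KL}(\mu\,\|\,p)\le N^{1-\varepsilon}$.*

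*Proof.* Use the construction of Theorem 6.1, which can supply any polynomial number of samples. If a witness exists, the output satisfies
$$\mathbb E_\mu[-\log p]\le R+N^{1-\varepsilon}<\eta L.$$
By Theorem 3.1, some admissible $f$ in the span also has mean below $\eta L$ under $\mu$. The copy is quiet, so by Lemma 4.8 the output exposes a witness. Conclude as in Corollary 6.3. ∎

The lower bound also extends to a classical model class. A *hierarchical log-linear model* on categorical attributes is specified by a family of attribute sets, called factors. Its log-probabilities are sums of arbitrary functions of the factors. Its BIC score is the infimum of the negative log-likelihood plus $\tfrac12\dim\cdot\log|D|$, where $\dim$ counts the free parameters.

**Corollary 6.5.** *Let $N$ be the total number of attribute values, and fix $\varepsilon>0$. Under randomized reductions, approximating the optimal BIC score of a hierarchical log-linear model within $N^{1/2-\varepsilon}$ is $\Sigma_2^p$-hard.*

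*Proof.* Regard the dataset of Theorem 6.2 as categorical. If a witness exists, use one factor for each check, and one for each parity constraint in the third group of Lemma 4.5. Then $\dim=O(L^{2+3\delta})$. Letting the cost of violating a constraint tend to infinity gives $\mu$ in the limit. So the score is at most $|D|N^\varepsilon$.

Conversely, fix a reference value for each attribute. On well-formed transactions, the log-probabilities of a hierarchical model are spanned by the constant and $\dim$ itemsets. These itemsets assign non-reference values to nonempty subsets of factors. The family is closed under taking nonempty subsets, so each member has at most $\log(\dim+1)$ items.

If the score is at most $|D|N^{1/2-\varepsilon}$, the total length of these itemsets is $O(L^{3+3\delta-2\varepsilon}\log L)$. Some copy is then quiet, and the mean negative log-likelihood is below $\eta L$. Lemma 4.8 shows that a witness exists. Finally, replace $\varepsilon$ by $\varepsilon/2$. ∎

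### 6.3 Upper Bounds

Although exact inference is PP-hard, the second level of the hierarchy suffices for very accurate optimization.

**Theorem 6.6.** *For either problem and either score, the promise problem of distinguishing an optimum of at most $\theta$ from an optimum above $\theta+1$ is in $\Sigma_2^p$.*

*Proof.* See Appendix C. ∎

The gap problems of Corollary 6.3 are thus $\Sigma_2^p$-complete under randomized reductions. Two elementary observations limit how far the factors can be improved.

**Proposition 6.7.**

*(a) If the background contains the column margins, the empty collection is an $N$-approximation for both problems and both scores.*

*(b) Suppose all transactions have the same length, at least two are distinct, and the background contains the row margins. Then the collection of distinct transactions is a $2$-approximation for Problem 2 with BIC.*

*Proof.* Let $h$ be the entropy of the empirical distribution. Every collection has $H(\mathcal C)\ge h$.

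For (a), each item has entropy at most $h$, so $H(\emptyset)\le Nh$. The empty collection also has the smallest penalty.

For (b), let there be $r$ distinct transactions. Their frequencies and their common length force the empirical distribution, so the score is $|D|h+\tfrac r2\log|D|$. By concavity, $|D|h$ is smallest when all but one of the multiplicities equal one. Hence $|D|h\ge(r-1)\log|D|\ge\tfrac r2\log|D|$. ∎

## 7. Discussion

For a fixed budget and known column margins, the worst-case approximation exponent is now determined. Reporting nothing achieves the ratio $N$. Unless the hierarchy collapses, polynomially many SAT calls cannot guarantee $N^{1-\varepsilon}$.

For MDL without a budget, we fall short of a tight exponent: the lower bound is $N^{1/2-\varepsilon}$ and the upper bound is $N$. The loss occurs because Lemma 4.8 draws entropy from only one copy. We make no hardness claim for itemset BIC without a budget. That score does not charge for itemset length, and Proposition 6.7(b) shows that listing the rows can then be nearly optimal.

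What is hard in our instances is finding a short description. The distribution $\mu$ is easy to sample, and an accurate but long summary is obtained by replacing $J^*$ with $[M]$ in Lemma 4.5. The difficulty lies in deciding which of these true statements can be left out.

The instances use deterministic constraints and heavily overlapping itemsets. The results therefore leave room for guarantees when interactions are weak, or when the itemsets are confined to small disjoint groups, as in the experiments of Mampaey et al. We also leave open whether the reduction for MDL can be made deterministic.

## 8. Conclusion

We showed that approximating the best maximum entropy itemset summary is $\Sigma_2^p$-complete under randomized reductions. The hardness holds within $N^{1-\varepsilon}$ for MDL or BIC with a budget, and within $N^{1/2-\varepsilon}$ for MDL without one. It persists when the data comes from the model class itself. Unless the polynomial hierarchy collapses, stronger polynomial-time guarantees require restrictions on the data or on the summaries, even for algorithms with access to an exact SAT solver.

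## Appendix

### A. Proof of Lemma 4.2

Take the expander of Section 3 with $K_0=2L+1$. Let $M_0$ be the size of its right side, and let $\Gamma(a)$ denote the neighbors of $a$. Identify $[M]$ with $[n]\times[M_0]$. For a string $v$ of length $i\ge1$, put
$$\Gamma'(v)=\{i\}\times\Gamma(v0^{n-i}).$$

A set $J$ *selects* a string if $\Gamma'(v)\subseteq J$ for each of its nonempty prefixes $v$. Suppose $|J|\le L$. Then at most $2L$ strings of each length are selected, since $2L+1$ strings would have more than $L$ neighbors. Let $\operatorname{List}(J)$ consist of the selected strings of length $n$. It is computed by extending the selected prefixes one bit at a time.

The input $\pi$ consists of strings $b_1,\dots,b_{2L}\in\{0,1\}^n$. The circuit $V$ forms $Z=\{j:u_j=0\}$ and rejects if $|Z|>L$. Otherwise it computes the members $a_1,a_2,\dots$ of $\operatorname{List}(Z)$ in order. It accepts if $\varphi(a_i,b_i)=0$ for every member $a_i$.

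Each of the $n$ extension rounds makes at most $4L\Delta$ lookups in $u$ and then compacts a list. The lookups can be done together: sort the queries with the table entries, propagate each entry to its queries, and sort back. Compaction is another sort. With sorting networks [Batcher 1968], the whole circuit has size $(L\Delta+M)n^{O_\delta(1)}$. This is at most $L^{1+\delta}n^\beta$, with $\beta$ depending only on $\delta$.

For (a), let $J^*$ be the union of $\Gamma'(v)$ over the nonempty prefixes of a witness $a$. Its size is at most $n\Delta\le n^\beta$. If $u$ vanishes on $J^*$, then either $|Z|>L$ or $a\in\operatorname{List}(Z)$. In both cases $V$ rejects.

For (b), let $u$ vanish exactly on $J$. No member $a_i$ of the list is a witness, so we can choose each $b_i$ with $\varphi(a_i,b_i)=0$. ∎

### B. Proof of Lemma 4.3

It suffices that the incidence vectors of any $\tau$ tuples are linearly independent over $\mathbb F_2$.

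Suppose $j\ge1$ of these vectors sum to zero. Then $j$ is even, and in each of the $d$ coordinates the $j$ entries can be split into equal pairs. There are at most $j^{j/2}$ pairings, so for a fixed set of $j$ tuples this has probability at most $(j/s)^{jd/2}$.

Since $L^3\le s^{d/4}$, the probability of any dependency among at most $\tau$ vectors is at most
$$\sum_{j=2}^{\tau}L^{3j}(\tau/s)^{jd/2}\le\sum_{j=2}^{\tau}\big(\tau^{d/2}s^{-d/4}\big)^j=o(1).\qquad∎$$

### C. Proof of Theorem 6.6

An optimal collection $\mathcal C$ has score at most $N|D|+1$, and hence polynomial size. We first show that it has nearly optimal weights of polynomial bit length.

Put $\xi=1/(16|D|)$ and $B=N+\lceil\log(2/\xi)\rceil$. By Theorem 3.1, some admissible $f\in\operatorname{span}(\mathcal C)$ has mean at most $H(\mathcal C)+\xi$ on $D$. Consider the following inequalities in the coefficients of $f'\in\operatorname{span}(\mathcal C)$, where rounding is to multiples of $\xi$:
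$$f'(t)\ge\lfloor\min(f(t),B)\rfloor_\xi\quad\text{for all }t,\qquad\sum_{t\in D}f'(t)\le\Big\lceil\sum_{t\in D}f(t)\Big\rceil_\xi.$$
The function $f$ satisfies this system. There are polynomially many unknowns, and each inequality has polynomial bit length. Such a system has a rational solution of polynomial bit length, regardless of the number of inequalities [Schrijver 1986, Chapter 10].

This solution is nonnegative, has $\sum_{t\in D}f'(t)\le|D|H(\mathcal C)+1/8$, and satisfies
$$Z':=\sum_t2^{-\min(f'(t),B)}\le2^\xi(1+2^{N-B})\le2^{2\xi}.$$

Next we certify the bound on $Z'$. For a set of strings recognized by a given circuit, size at most $a$ can be separated from size above $(1+1/\mathrm{poly})a$ by a $\Sigma_2^p$ predicate [Sipser 1983; Stockmeyer 1985]. When $f'\ge0$, each term of $Z'$ lies in $[2^{-B},1]$. After scaling, it can be approximated within relative error $\xi/10$ by an efficiently computable integer $a_t$ of polynomial bit length. Counting the pairs $(t,i)$ with $1\le i\le a_t$ then separates $Z'\le2^{2\xi}$ from $Z'>2^{3\xi}$.

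Our predicate guesses $\mathcal C$, within the budget if there is one, together with $f'$ and the counting certificate. It verifies universally that $f'\ge0$ and that the certificate is valid. It also checks that $\sum_{t\in D}f'(t)$ plus the penalty, evaluated to accuracy $1/8$, is at most $\theta+1/2$.

If the optimum is at most $\theta$, the function constructed above passes. Conversely, if the predicate accepts, then $f'+3\xi$ is admissible. By Theorem 3.1, the score of $\mathcal C$ is at most $\theta+\tfrac12+\tfrac18+\tfrac3{16}<\theta+1$. ∎
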